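# One Algorithm Matches Every Race: Best Arm Identification with Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence best arm identification when the $K$ arms are dependent and can be queried together, each observed reward costing one query. The standard procedures are *races*, which query all surviving arms on a common sample and discard arms for good. For every joint law on $[0,1]^K$, we show that the best race tuned to that law costs $\Theta(H\log(1/\delta))$. Here $H$ adds up, over the suboptimal arms, the price of the best comparison with a convex combination of other arms. The best previous adaptive bound in terms of $H$ carried an extra factor $K$. We give one algorithm that knows nothing about the law and has expected cost $O(H(\log(1/\delta)+\log^7(2H)))$. It is not a race, and it cannot be, since every race loses a factor $K^{1/2-o(1)}$ on some instance. For Gaussian rewards the sparsity $s$ of the combinations matters. If their total price is at most $h$, the minimax cost is $h\log(1/\delta)+K\min\{s,(h\log(1/\delta))^{1/3}\}$ up to logarithmic factors.

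## 1 Introduction and setting

In best arm identification (BAI) with fixed confidence, a learner samples $K$ reward distributions and must name the one with the largest mean, erring with probability at most $\delta$. When the arms are models evaluated on the same test point, their rewards are dependent. Saad, Blanchard and Verzelen [1] proposed the following protocol, in which this dependence can be learned and exploited.

> **Protocol 1.** In each round, the learner picks a subset of $[K]$. A fresh vector $X=(X_1,\dots,X_K)$ is drawn from a joint law $\nu$, and the chosen coordinates are revealed. After $\tau$ rounds, with subsets $C_1,\dots,C_\tau$, the learner returns an arm $\psi$. The cost is $N=|C_1|+\dots+|C_\tau|$.

**Assumption 1.** Rounds are independent, $K\ge2$, and the mean vector $\mu$ has a unique largest coordinate $i^*$.

**Assumption 2-B.** The law $\nu$ is supported on $[0,1]^K$.

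**Assumption 2-G.** The law $\nu$ is Gaussian, with means in $[0,1]$ and an arbitrary positive definite covariance.

Write $\Delta_i=\mu_{i^*}-\mu_i$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Throughout, $\delta\le1/8$, $L=\log(1/\delta)$, and $\lesssim$ hides numerical constants.

An algorithm is *$\delta$-sound* if, for every law in the model, it stops and returns $i^*$ with probability at least $1-\delta$. It is a *race* if $C_1\supseteq C_2\supseteq\cdots$ and $\psi\in C_\tau$. A race may use any tests, including nonlinear ones, and may keep querying arms that it knows to be suboptimal.

## 2 Motivation and main contributions

Arm $i$ is suboptimal as soon as some convex combination of arms has a larger mean. Let $\mathcal P$ be the probability simplex, and define

$$
\Xi_i=\min_{w\in\mathcal P:\ \langle w,\mu\rangle>\mu_i}\left\{\frac{\operatorname{Var}(\langle w,X\rangle-X_i)}{(\langle w,\mu\rangle-\mu_i)^2}+\frac1{\langle w,\mu\rangle-\mu_i}\right\},\qquad H=\sum_{i\ne i^*}\Xi_i .
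$$

We call a minimizer a *witness* for $i$. Note that $\Xi_i\ge1/\Delta_i\ge1$, so $K\le2H$. Let $H_{\rm pair}\ge H$ be the same quantity with $w$ restricted to single arms.

For bounded rewards, [1] gives two races. Up to logarithmic factors, they cost $H_{\rm pair}L$ and $KHL$. The factor $K$ comes from a union bound over the simplex. That paper asks for a lower bound valid for any covariance, and for an analysis of the intermediate case of sparse combinations.

Both costs can be far above $HL$. Take $d$ independent arms, uniform on $\{1/4,3/4\}$. For each set of $d/2$ of them, add an arm equal to their average minus $1/K$. Finally, add a constant arm equal to $1/2+1/K$. Then $d\asymp\log K$ and $H\lesssim K^2\log K$, whereas $H_{\rm pair}$ and $KH$ are both at least of order $K^3/\log K$. This leads to the question:

> *Can a learner who knows nothing about $\nu$ do as well as one who is told the best witness for every arm?*

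The answer is yes for bounded rewards and no for Gaussian rewards.

1. **The cost of racing.** For every bounded law, the best $\delta$-sound race for that law costs $\Theta(HL)$ (Theorem 6.1). Up to constants, no race can profit from more than the means and covariances.
2. **One algorithm matches all races.** A single algorithm has $\mathbb EN\lesssim H(L+\log^7(2H))$ on every bounded law (Theorem 4.2). A version based on convex programs loses only logarithmic factors (Theorem 4.1). So there is no need to restrict to sparse combinations.
3. **No race can do this.** Every race needs $K^{1/2-o(1)}H$ queries on some instance, even at constant confidence (Theorem 6.2).
4. **The price of sparsity for Gaussian arms.** We determine the minimax cost for $s$-sparse witnesses, up to logarithmic factors (Theorems 5.1 and 6.3).

Our algorithm does not search for witnesses. Their existence implies that a few *anchor* arms predict all the others. We learn such predictors at a sequence of resolutions and use them as control variates.

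## 3 Related work

**Best arm identification and racing.** Hoeffding races [2], Bernstein races [3], successive elimination [4], F-Race [5] and the algorithms of [1] all have the form of a race. The closest results to ours are Theorems 4.1 and B.1 of [1], and Lemma C.1 below is a form of their substitution argument. We also use the change of measure of [6], explore-then-verify [7], and testing by betting [8]. The alternative law in Theorem 6.1 is a multivariate version of the dual construction of Honda and Takemura [9].

**Control variates.** Our estimator is a multilevel Monte Carlo estimator [10, 11] whose levels are learned. Recent work attaches an external proxy to each arm [12], or splits a budget among subsets of variables to estimate one linear functional [13]. Here the only proxies are the arms themselves, and each has full cost and an unknown mean.

**Anchor selection.** Our convex program adapts relaxations from separable nonnegative matrix factorization [14, 15]. We do not recover the anchors and need no separation condition. Instead, we use the fractional solution directly, through a residual correction in the spirit of Halton [16]. Lemma B.1 is an optimistic rate of the type in [17], proved by the sampling argument of [18]. Appendix F uses Maurey's method, much as the transfer principle of [19] does.

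**Testing whether an arm is best.** Kim and Ramdas [20] study this test with fully observed vectors. A race must carry it out for every arm it drops. Theorem 6.2 exploits this through moment matching, as in tests of positivity [21].

## 4 Algorithms and main theorems for bounded variables

Write $\|\xi\|=(\mathbb E\xi^2)^{1/2}$. For $t\ge1$, call $A\subseteq[K]$ a *$t$-anchor set* if it contains every arm with $\Delta_i<1/t$, and every arm $i$ has some $w\in\mathcal P$ supported on $A$ with

$$
\langle w,\mu\rangle\ge\mu_i,\qquad\|\langle w,X\rangle-X_i\|\le\sqrt{2t}\,\Delta_i .
$$

Call $G\ge K$ *admissible* if for every $t\ge1$ there is a $t$-anchor set of size at most $1+G/t$. By Lemma C.1, every $G\ge\max(H,K)$ is admissible. In particular, $G=2H$ is.

**Imputers.** The algorithm keeps a reference arm $j$ and gap scales $U_1,\dots,U_K$. Put $Y_i=X_i-X_j$. An *imputer* draws a random set of arms, queries it in one round, and outputs a vector $Z\in\mathbb R^K$. It has *width* $b$ if it queries at most $b$ arms. It has *level* $t$ if $\|Y_i-Z_i\|\le\sqrt t\,U_i$ for all $i$.

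We build imputers from matrices $W$ whose rows satisfy $W_i\in\mathcal W_i$, where

$$
\mathcal W_i=\{w\in\mathbb R_+^K:\ |w|_1\le1,\ \langle w,U\rangle\le5U_i\}.
$$

For such a matrix, put

$$
\pi_k=\max_i\frac{W_{ik}U_k}{5U_i}\le1,\qquad\Pi(W)=\sum_k\pi_k .
$$

The convex function $\Pi$ is at most the number of nonzero columns of $W$.

The imputer $\mathrm{Impute}(W,R)$ outputs $0$ without any query if $W=0$. Otherwise, let $b=\lceil50\Pi(W)\rceil$ and $p_k=\pi_k/\Pi(W)$. It draws independent indices $J_{r,u}\sim p$ for $r\le R$ and $u\le b$, and queries them together with $j$. Starting from $z^0=0$, it computes

$$
z^{r}=Wz^{r-1}+\frac1b\sum_{u=1}^b\frac{Y_{J_{r,u}}-z^{r-1}_{J_{r,u}}}{p_{J_{r,u}}}\,We_{J_{r,u}}\tag{1}
$$

and outputs $z^R$.

Below, $\|\cdot\|_m$ is the empirical version of $\|\cdot\|$, $c_0\ge1$ is the constant of Lemma B.1, $\kappa=\lceil513c_0^4\rceil$, and

$$
m(\rho,\eta)=\big\lceil\rho^{-2}\big(\log^3(2K/\rho)+\log(1/\eta)\big)\big\rceil .
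$$

> **Algorithm 1: Anchor-BAI.** Start with $S=[K]$. While $|S|>1$, run phases $r=0,1,\dots$ as follows. Then return the arm left in $S$.
>
> 1. Let $\varepsilon=2^{-r}$ and $\eta=\delta2^{-r-2}$. Set $U_i=\varepsilon$ for $i\in S$; other arms keep their last value. Pick $j\in S$ and let $Z^0=Y$.
> 2. For $\ell=0,1,\dots$, let $t=t_\ell=\kappa^\ell$ and draw $m(t^{-1/2},\eta2^{-\ell-1})$ copies of $Z^\ell$. Minimize $\Pi(W)$ subject to $W_i\in\mathcal W_i$ and
> $$W_i=e_i\ \text{ if }U_i<1/t,\qquad\|Z^\ell_i-\langle W_i,Z^\ell\rangle\|_m\le9c_0\sqrt t\,U_i\ \text{ otherwise}.\tag{2}$$
> Let $Z^{\ell+1}$ be $\mathrm{Impute}(W,\lceil2\log_2(2/\varepsilon)\rceil)$, clipped to $[-1,1]^K$. When $W=0$, set $\bar\ell=\ell+1$ and leave the loop.
> 3. For each $\ell<\bar\ell$, average $2^{13}\bar\ell\,t_{\ell+1}$ fresh copies of $Z^\ell-Z^{\ell+1}$, running both imputers in the same round. Add these averages. Repeat $\lceil4\log(K/\eta)\rceil$ times, and let $\hat y$ be the coordinatewise median.
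> 4. Remove from $S$ every $i$ with $\hat y_i<\max_{k\in S}\hat y_k-3\varepsilon/8$.

The program in Step 2 is always feasible, since $W=I$ satisfies its constraints.

**Theorem 4.1.** *Suppose Assumptions 1 and 2-B hold, and let $G$ be admissible, for example $G=2H$. With probability at least $1-\delta$, Algorithm 1 returns $i^*$ and*

$$
N\lesssim G\log^4G\,\big(L+\log^2G\big).
$$

*On this event it solves $O(\log^2G)$ second-order cone programs in $O(K^2)$ variables, and its remaining work is polynomial in $N$.*

The logarithms multiplying $L$ can be removed. Algorithm 2, given in Appendix E, runs Algorithm 1 at constant confidence. It then uses the imputers to plan a cheap test of the proposed arm. The planning step is an exhaustive search, and we make no claim about its running time.

**Theorem 4.2.** *Under Assumptions 1 and 2-B, Algorithm 2 is $\delta$-sound and*

$$
\mathbb EN\lesssim H\big(L+\log^7(2H)\big).
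$$

By Theorem 6.1, once $L\ge\log^7(2H)$, no $\delta$-sound race beats Algorithm 2 by more than a numerical constant. This includes races designed for the instance at hand.

**Summary of the proof.** The arms with $\Xi_i>t$, together with $i^*$, form a $t$-anchor set. Checking a convex predictor at level $t$ takes only about $t$ samples, uniformly over the simplex. We cannot afford that many complete vectors, but imputed vectors from the previous level are accurate enough. Program (2) then finds a fractional anchor set of mass $O(H/t)$, and iteration (1) turns it into an imputer of width about $H/t$. Each level is sampled about $tL$ times, so it costs about $HL$.

**Remark 1.** Algorithm 1 can be much faster than every race. Let $X_1=1/2$ and $X_i=1/2+x_i(\xi-1/K)$ for $i\ge2$, where $\xi$ is uniform on $\{\pm1/2\}$ and $x_i\in[1/4,1/2]$. Every comparison is a multiple of $\xi-1/K$, so $H\ge(K-1)K^2/4$. Yet $G=4K^2$ is admissible. For $t\le4K$, take all arms. For $4K<t\le4K^2$, take arm 1 and the arm with the largest $x_i$. For larger $t$, take arm 1 alone.

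## 5 Algorithm and main theorem for Gaussian distributions

For Gaussian rewards, the price of a comparison has no term in the inverse gap. For $1\le s\le K$, define

$$
\Xi^{(s)}_i=1\vee\min_{\substack{w\in\mathcal P,\ |\operatorname{supp}w|\le s\\ \langle w,\mu\rangle>\mu_i}}\frac{\operatorname{Var}(\langle w,X\rangle-X_i)}{(\langle w,\mu\rangle-\mu_i)^2},\qquad H_s=\sum_{i\ne i^*}\Xi^{(s)}_i .
$$

The Gaussian theorem of [1] attains $H_1L$ up to logarithmic factors. We modify Step 2 of Algorithm 1 so that it uses one initial sample of complete vectors. Details are in Appendix F.

**Theorem 5.1.** *Under Assumptions 1 and 2-G, there is an algorithm with input $\delta$ alone such that, for every $s$, with probability at least $1-\delta$ it returns $i^*$ and*

$$
N\lesssim\log^6\!\Big(\frac{2H_s}{\Delta_{\min}}\Big)\Big(H_sL+K\min\big\{s,(H_sL)^{1/3}\big\}\Big).
$$

A union bound over sparse witnesses would multiply $H_s$ by $s$. Here sparsity enters additively, and its price stops growing at $s=(H_sL)^{1/3}$.

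## 6 Lower bounds

Let $\mathcal R(\nu,\delta)$ be the infimum of $\mathbb E_\nu N$ over all races that are $\delta$-sound for bounded rewards. The race may depend on $\nu$.

**Theorem 6.1.** *For every $\nu$ satisfying Assumptions 1 and 2-B,*

$$
\frac H3\log\frac1{4\delta}\le\mathcal R(\nu,\delta)\lesssim HL .
$$

Within the class of races, this is the lower bound for arbitrary covariance requested in [1]. Remark 1 shows that it does not extend to all algorithms. The next theorem shows that no single race comes close to $\mathcal R$ everywhere.

**Theorem 6.2.** *Let $K$ exceed a numerical constant. For every $\delta$-sound race, there is a bounded instance with $H\le K^2$ on which*

$$
\mathbb EN\ge H\sqrt K\,e^{-3\sqrt{\log K}} .
$$

Finally, Theorem 5.1 is optimal among all algorithms, up to its logarithmic factor.

**Theorem 6.3.** *Let $1\le s\le K$ and $h\ge2K$. For every algorithm that is $\delta$-sound for Gaussian rewards, there is an instance with $H_s\le h$ and $\Delta_{\min}\ge1/4$ on which*

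$$
\mathbb EN\gtrsim hL+K\min\{s,(hL)^{1/3}\}.
$$

For $s=K$, $h=2K$ and constant $\delta$, this is $K^{4/3}$. Hence Theorem 4.2 has no Gaussian analogue.

## 7 Conclusion and future directions

For bounded rewards, the full gain of convex comparisons is available without prior knowledge, provided that one gives up racing. For Gaussian rewards, adaptation has an additive price that follows a cube-root law. Three questions remain open:

- Can the bound of Theorem 4.2 be reached in polynomial time?
- How far can its additive logarithms be reduced?
- Is $\sqrt K$ the exact price of racing?

We have not optimized constants or run experiments.

---

# Supplementary material

## A Notation

- $\operatorname{sd}(a)=\operatorname{Var}(\langle a,X\rangle)^{1/2}$, and $T_i$ is the number of queries of arm $i$.
- $A_t=\{i^*\}\cup\{i:\Xi_i>t\}$, so that $|A_t|\le1+H/t$.
- With $\varepsilon=\min_iU_i$, the pair $(j,U)$ is *valid* if $\Delta_j\le\varepsilon$ and $\Delta_i\le U_i\le4\Delta_i+\varepsilon$ for all $i$.

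For a valid pair,

$$
w\in\mathcal P,\quad\langle w,\mu\rangle\ge\mu_i\quad\Longrightarrow\quad w\in\mathcal W_i,\tag{3}
$$

because $\langle w,U\rangle\le4\langle w,\Delta\rangle+\varepsilon\le4\Delta_i+\varepsilon\le5U_i$.

## B Concentration lemmas

**Lemma B.1.** *There is a numerical constant $c_0\ge1$ with the following property. Let $\rho,\eta\in(0,1]$, and draw $m=m(\rho,\eta)$ independent copies of a random vector $Z\in[-1,1]^K$. With probability at least $1-\eta$, for all $a$ with $|a|_1\le2$,*

$$
\|\langle a,Z\rangle\|\le c_0(\|\langle a,Z\rangle\|_m+\rho),\qquad\|\langle a,Z\rangle\|_m\le c_0(\|\langle a,Z\rangle\|+\rho).
$$

*Proof.* By scaling, it suffices to treat $|a|_1\le1$. Let $f(z)=\langle a,z\rangle$ and $\Theta=\{2^{-q}:0\le q\le\lceil\log_2\sqrt m\rceil\}$.

For $\theta\in\Theta$, let $\tilde a$ be the average of $n_\theta=\lceil32\theta^{-2}\log(2m)\rceil$ independent vectors in $\{0,\pm e_1,\dots,\pm e_K\}$, each with mean $a$. For every fixed $z\in[-1,1]^K$, Hoeffding's inequality gives $|\langle\tilde a-a,z\rangle|\le\theta/4$ with probability at least $1-1/m$.

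Whatever $a$ is, $\tilde a$ lies in a fixed set of at most $(2K+1)^{n_\theta}$ vectors. Put $x_\theta=n_\theta\log(2K+1)+\log(2|\Theta|/\eta)$. Let $(P,P')$ be the true and empirical laws of $Z$, in either order. By Bernstein's inequality and a union bound, with probability at least $1-\eta$, all events $E=\{z:|\langle\tilde a,z\rangle|>\theta/2\}$ satisfy $P(E)\le2P'(E)+4x_\theta/m$. Averaging over $\tilde a$ gives

$$
P(|f|>\theta)\le2P'(|f|>\theta/4)+(4x_\theta+3)/m .
$$

Pointwise, we have

$$
f^2\le\frac1m+4\sum_\theta\theta^2\mathbf 1\{|f|>\theta\},\qquad\sum_\theta\theta^2\mathbf 1\{|f|>\theta/4\}\le22f^2 .
$$

Therefore $Pf^2\lesssim P'f^2+(\log K\log^2m+\log(1/\eta))/m$. Since $\log m\lesssim\log(2K/\rho)+\log(1+\log(1/\eta))$, the last term is $\lesssim\rho^2$. ∎

**Lemma B.2.** *Let $\xi_1,\dots,\xi_n$ be independent with $|\xi_u|\le1/2$, and let $M=\prod_u(1+\xi_u)$. Then*

$$
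\mathbb EM\le\exp\Big(\sum_u\mathbb E\xi_u\Big),\qquad\mathbb EM^{-1}\le\exp\Big(-\sum_u\mathbb E\xi_u+2\sum_u\mathbb E\xi_u^2\Big).
$$

*Proof.* Use independence, $1+x\le e^x$, and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. ∎

**Lemma B.3.** *Let $Z^0=Y,Z^1,\dots,Z^{\bar\ell}=0$ be imputers with nondecreasing integer levels $t_\ell$ and widths $b_\ell$. With probability at least $1-\eta$, Step 3 gives $|\hat y_i-\mathbb EY_i|\le U_i/16$ for all $i$. Its cost is $\lesssim\bar\ell\log(K/\eta)\sum_{\ell<\bar\ell}t_{\ell+1}(b_\ell+b_{\ell+1})$.*

*Proof.* Each repetition is unbiased by telescoping. Since $\|Z^\ell_i-Z^{\ell+1}_i\|^2\le4t_{\ell+1}U_i^2$, its $i$-th coordinate has variance at most $2^{-11}U_i^2$. By Chebyshev's inequality, it errs by more than $U_i/16$ with probability at most $1/8$. By Hoeffding's inequality, the median errs by that much with probability at most $\eta/K$. The cost follows by counting rounds. ∎

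## C Key lemmas

**Lemma C.1 (substitution).** *Let $\phi$ be a seminorm, $t>0$ and $A\subseteq[K]$. Suppose each $k\notin A$ has some $w^k\in\mathcal P$ with $\langle w^k,\mu\rangle>\mu_k$ and $\phi(w^k-e_k)\le\sqrt t\,\langle w^k-e_k,\mu\rangle$. Then for every $u\in\mathcal P$ there is $u'\in\mathcal P$, supported on $A$, with*

$$
\phi(u'-u)\le\sqrt t\,\langle u'-u,\mu\rangle .
$$

*If $u=e_i$ with $i\notin A$, we can also ensure $\langle u',\mu\rangle\ge\langle w^i,\mu\rangle$.*

*Proof.* The set of $u'\in\mathcal P$ satisfying the inequality is compact and contains $u$. Choose $u'$ in it with the largest mean. Suppose $u'_k>0$ for some $k\notin A$. Then $u'+u'_k(w^k-e_k)$ belongs to the set by the triangle inequality and has a larger mean, a contradiction. If $u=e_i$ with $i\notin A$, the set contains $w^i$, which gives the last claim. ∎

Under Assumption 2-B, the lemma applies with $\phi=\operatorname{sd}$, $A=A_t$ and $t\ge1$. It gives

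$$
\|\langle u'-u,X\rangle\|\le\sqrt{2t}\,\langle u'-u,\mu\rangle .\tag{4}
$$

If $u=e_i$ with $i\notin A_t$, it also gives $\langle u'-u,\mu\rangle\ge1/\Xi_i\ge1/t$. Because $\Xi_i\ge1/\Delta_i$, the set $A_t$ is a $t$-anchor set. Hence every $G\ge\max(H,K)$ is admissible.

**Lemma C.2 (imputation).** *Suppose $W_i\in\mathcal W_i$ and $\|Y_i-\langle W_i,Y\rangle\|\le\rho U_i$ for all $i$. Then $\mathrm{Impute}(W,R)$ has width $1+R\lceil50\Pi(W)\rceil$ and level*

$$
2\rho^2+2^{-R}\max_i\|Y_i\|^2/U_i^2 .
$$

*Proof.* The width and the case $W=0$ are immediate. Let $\zeta^r=Y-z^r$ and $x_r=\max_i\|\zeta^r_i\|^2/U_i^2$. By (1),

$$
\zeta^r=(Y-WY)+\Big[W\zeta^{r-1}-\frac1b\sum_{u}\frac{\zeta^{r-1}_{J_{r,u}}}{p_{J_{r,u}}}We_{J_{r,u}}\Big].
$$

Given $Y$ and the earlier indices, the bracket is centered. We have $bp_k\ge50\pi_k$ and $W_{ik}\le5\pi_kU_i/U_k$. So the conditional variance of its $i$-th coordinate is at most

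$$
\sum_{k:\pi_k>0}\frac{W_{ik}^2(\zeta_k^{r-1})^2}{50\pi_k}\le\frac{U_i}{10}\sum_kW_{ik}U_k\Big(\frac{\zeta^{r-1}_k}{U_k}\Big)^2 .
$$

Since $\langle W_i,U\rangle\le5U_i$, this has expectation at most $U_i^2x_{r-1}/2$. Hence $x_r\le\rho^2+x_{r-1}/2$, and the claim follows by iteration. ∎

**Lemma C.3 (learning the levels).** *Let $G$ be admissible, and let $(j,U)$ be valid with $\varepsilon\ge1/G$. With probability at least $1-\eta$, Step 2 has the following properties:*

- *it ends with $\bar\ell\lesssim\log G$;*
- *each $Z^\ell$ has level $t_\ell$ and width $\lesssim G\log G/t_\ell$;*
- *it costs $\lesssim G\log^2G\,(\log^3G+\log(1/\eta))$.*

*Proof.* Apply Lemma B.1 to each sample, conditionally on the past. All applications succeed with probability at least $1-\eta$, and we work on this event. The imputer $Z^0$ has no error and width $K\le G$. Suppose $Z=Z^\ell$ has level $t=t_\ell$. For $w\in\mathcal W_i$, the triangle inequality gives

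$$
\big|\,\|Z_i-\langle w,Z\rangle\|-\|Y_i-\langle w,Y\rangle\|\,\big|\le6\sqrt t\,U_i .\tag{5}
$$

For rows with $U_i\ge1/t$, the additive term $t^{-1/2}$ of Lemma B.1 is at most $\sqrt t\,U_i$.

*The next level.* Rows with $U_i<1/t$ have zero residual. For the others, (2), Lemma B.1 and (5) give

$$
\|Y_i-\langle W_i,Y\rangle\|\le\big(c_0(9c_0+1)+6\big)\sqrt t\,U_i\le16c_0^2\sqrt t\,U_i .
$$

Since $\|Y_i\|/U_i\le1/\varepsilon$, Lemma C.2 gives level $512c_0^4t+1\le\kappa t$. Clipping can only reduce the error.

*The next width, when $t\le G$.* Take a $t$-anchor set $A$ with $|A|\le2G/t$. We build a feasible matrix whose nonzero columns lie in $A$. If $U_i<1/t$, then $\Delta_i<1/t$, so $i\in A$ and we use the row $e_i$. Otherwise we use the vector $w$ from the definition of an anchor set. It lies in $\mathcal W_i$ by (3). By (5), $\|Z_i-\langle w,Z\rangle\|\le8\sqrt t\,U_i$, so Lemma B.1 gives (2). Thus the optimal value is at most $2G/t$, and Lemma C.2 bounds the width.

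*Termination, when $t>G$.* Now $\{i^*\}$ is a $t$-anchor set. Hence $\|Y_i\|\le\sqrt{2t}(\Delta_i+\Delta_j)$ and $\|Z_i\|\le4\sqrt t\,U_i$. Every $U_i$ exceeds $1/t$, so $W=0$ is feasible, and it is the unique minimizer.

Finally, each of the $\bar\ell$ levels draws $\lesssim t_\ell(\log^3G+\log(1/\eta))$ samples. This gives the cost. ∎

## D Proof of Theorem 4.1

For every $t>G$, the set $\{i^*\}$ is a $t$-anchor set. Hence $\Delta_{\min}\ge1/G$.

We maintain the following invariant at the start of each phase:

$$
i^*\in S,\qquad\Delta_i\le\varepsilon\ \ (i\in S),\qquad\Delta_i\le U_i\le4\Delta_i\ \ (i\notin S).
$$

It holds in phase $0$, and it implies that $(j,U)$ is valid. A phase is run only if $|S|\ge2$, in which case $\varepsilon\ge\Delta_{\min}\ge1/G$.

By Lemmas C.3 and B.3, with conditional probability at least $1-2\eta$, all estimates on $S$ are accurate to $\varepsilon/16$. A removed arm then has $\Delta_i>3\varepsilon/8-\varepsilon/8=U_i/4$, so it is not $i^*$. A retained arm has $\Delta_i\le3\varepsilon/8+\varepsilon/8=\varepsilon/2$. This preserves the invariant.

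The failure probabilities add up to at most $\delta$. There are at most $1+\log_2G$ phases. By the same two lemmas, each costs $\lesssim G\log^3G\,(L+\log^2G)$ and solves $O(\log G)$ programs. ∎

## E Proof of Theorem 4.2

Put $c_1=246c_0^2$, $c_2=2c_0^2(c_1+121)$ and $\lambda=1/(16c_2)$.

> **Algorithm 2.** Let $h$ run through the powers of two that are at least $K$. For each $h$, set $Q=1+\log_2h$ and make the following attempt with fresh samples. Abandon it if Steps 1–2 would exceed $c\,h\log^7h$ queries, where $c$ is a large numerical constant.
>
> 1. Run Algorithm 1 with confidence parameter $1/20$. Keep its answer $\psi$, and the scales $U$ and imputers of its last phase.
> 2. For $0\le q<Q$, take the last imputer $Z^\ell$ with $t_\ell\le2^q/Q$, or $Z^0$ if there is none. Draw $m((2^qQ)^{-1/2},1/(20Q))$ copies of it, and write $[a]_q=\|\langle a,Z^\ell\rangle\|_m$.
> 3. Search for a *plan*. A plan consists of sets $B_0,\dots,B_{Q-1}$ with $\sum_q2^q|B_q|\le7h$ and, for each $i\ne\psi$, a chain $e_i=w^{i,0},\dots,w^{i,Q}=e_\psi$ in $\mathcal P\cap\mathcal W_i$. The increments $a^{i,q}=w^{i,q+1}-w^{i,q}$ must be supported on $B_q$, must vanish when $2^qU_i<1$, and must satisfy $\sum_q2^{-q}[a^{i,q}]_q^2\le c_1U_i^2$. If there is no plan, abandon the attempt.
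> 4. Let $n=\lceil(8/\lambda)\log(20Kh/\delta)\rceil$. Query each $B_q$ for $2^qn$ rounds, and form
> $$M_i=\prod_q\ \prod_{\text{rounds of }B_q}\Big(1+\frac{\lambda\langle a^{i,q},X\rangle}{2^qU_i}\Big).$$
> Return $\psi$ if $M_i\ge h/\delta$ for all $i\ne\psi$. Otherwise go to the next $h$.

**Correctness.** Condition on Steps 1–3, whatever their outcome. The factors of $M_i$ are independent and have the form $1+\xi$ with $|\xi|\le1/2$. By telescoping,

$$
\sum\mathbb E\xi=n\lambda(\mu_\psi-\mu_i)/U_i .\tag{6}
$$

If $\psi\ne i^*$, Lemma B.2 gives $\mathbb EM_{i^*}\le1$. So the attempt returns a wrong arm with probability at most $\delta/h$. These probabilities add up to at most $\delta$.

**The first two steps.** Suppose now that $h\ge H$, so that $h$ is admissible. With probability at least $19/20$, Step 1 behaves as in Appendix D. Then $\psi=i^*$, the pair $(j,U)$ is valid, $U_i\le4\Delta_i$ for $i\ne i^*$, and the cost is $\lesssim h\log^6h$.

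The imputer chosen for $q$ has level $2^q/Q$ and width $\lesssim hQ2^{-q}\log h$. It is sampled $\lesssim2^qQ\log^3h$ times. So Step 2 costs $\lesssim h\log^7h$, and the budget is respected.

With probability at least $19/20$, Lemma B.1 holds for all $q$. Suppose $2^qU_i\ge1$, and put $\beta=\sqrt{2^q/Q}\,U_i$, which is at least $(2^qQ)^{-1/2}$. Let $a$ be a difference of two vectors in $\mathcal P\cap\mathcal W_i$. Then $\langle a,X\rangle=\langle a,Y\rangle$ and $\|\langle a,Y-Z^\ell\rangle\|\le10\beta$. Therefore

$$
[a]_q\le c_0(\|\langle a,X\rangle\|+11\beta),\qquad\|\langle a,X\rangle\|\le c_0([a]_q+11\beta).\tag{7}
$$

**A plan exists.** Obtain $w^{i,q+1}$ from $w^{i,q}$ by (4) with $t=2^q$, leaving the vector unchanged if it is already supported on $A_{2^q}$. The chain ends at $e_{i^*}$ because $A_h=\{i^*\}$. It stays in $\mathcal W_i$ by (3). It stays at $e_i$ while $2^qU_i<1$, since then $\Xi_i>2^q$.

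Take $B_0=[K]$ and $B_q=A_{2^{q-1}}$ for $q\ge1$. Then $\sum_q2^q|B_q|\le K+2h+4H\le7h$.

The mean increments $g_q=\langle a^{i,q},\mu\rangle$ are nonnegative and add up to $\Delta_i$. By (4),

$$
\sum_q2^{-q}\|\langle a^{i,q},X\rangle\|^2\le2\sum_qg_q^2\le2U_i^2 .
$$

The first inequality in (7) now gives $\sum_q2^{-q}[a^{i,q}]_q^2\le2c_0^2(2+121)U_i^2=c_1U_i^2$.

**Every plan works.** By the second inequality in (7), every plan satisfies $\sum_q2^{-q}\|\langle a^{i,q},X\rangle\|^2\le c_2U_i^2$. Hence $2\sum\mathbb E\xi^2\le2n\lambda^2c_2=n\lambda/8$, while (6) is at least $n\lambda/4$. Lemma B.2 and Markov's inequality give

$$
\mathbb P(M_i<h/\delta)\le(h/\delta)e^{-n\lambda/8}\le1/(20K).
$$

So each attempt with $h\ge H$ returns $i^*$ with probability at least $17/20$.

Every attempt costs $\lesssim h(L+\log^7h)$. The first one with $h\ge H$ has $h\le4H$, and the $r$-th after it is reached with probability at most $(3/20)^r$. Summing gives the bound on $\mathbb EN$. In particular, the algorithm stops almost surely, so it is $\delta$-sound. ∎

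## F Proof of Theorem 5.1

In this section, $H=H_s$ and $A_t$ is defined from $\Xi^{(s)}$. We first describe a procedure with an integer parameter $p$ and a confidence parameter $\delta'$.

**The initial sample.** Query all arms for $\lceil c(p\log K+\log(1/\delta'))\rceil$ rounds, with $c$ large. Let $\widehat{\operatorname{sd}}(a)^2$ be twice the sample variance of $\langle a,X\rangle$.

The singular values of an $n\times k$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt k+x)$ with probability at least $1-2e^{-x^2/2}$ [22]. By a union bound over supports, with probability at least $1-\delta'$ we have $\operatorname{sd}\le\widehat{\operatorname{sd}}\le2\operatorname{sd}$ on all $4p$-sparse vectors. We work on this event. Define the seminorm

$$
\phi(a)=\inf\Big\{\sum_u\widehat{\operatorname{sd}}(a_u):\ a=\sum_ua_u,\ \text{each }a_u\text{ is }4p\text{-sparse}\Big\}.
$$

It satisfies $\phi\ge\operatorname{sd}$ everywhere.

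**Claim.** *Let $t_*=1$ if $p\ge s$, and $t_*=1\vee(H/p^2)$ otherwise. For $t\ge t_*$, every arm $i$ has some $w\in\mathcal P$ supported on $A_t$ with $\langle w,\mu\rangle\ge\mu_i$ and $\phi(w-e_i)\le3\sqrt t\,\Delta_i$.*

If $p\ge s$, this is Lemma C.1 for the seminorm $\phi/2$.

Otherwise, let $i\ne i^*$ and $T=H/p$. Lemma C.1 for $\operatorname{sd}$ gives $w$ on $A_t$ with $\operatorname{sd}(w-e_i)\le\sqrt t\,\Delta_i$ and $\langle w,\Delta\rangle\le\Delta_i$. For each $k$, it also gives $u^k$ on $A_T$ with $\operatorname{sd}(e_k-u^k)\le\sqrt T\Delta_k$, where $u^{i^*}=e_{i^*}$. Write

$$
w-e_i=\Big(\sum_kw_ku^k-e_i\Big)+\sum_{k\ne i^*}w_k(e_k-u^k).
$$

The last sum is the mean of a random vector that equals $(\Delta_i/\Delta_k)(e_k-u^k)$ with probability $w_k\Delta_k/\Delta_i$, and $0$ with the remaining probability. Replace that sum by the average of $p$ independent copies, and call the resulting vector $\tilde a$.

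Since $|A_T|\le p+1$, the vector $\tilde a$ has at most $2p+2\le4p$ nonzero entries. It has mean $w-e_i$, and $\mathbb E\operatorname{sd}(\tilde a)^2\le(t+T/p)\Delta_i^2\le2t\Delta_i^2$. Jensen's inequality gives $\phi(w-e_i)\le2\,\mathbb E\operatorname{sd}(\tilde a)\le3\sqrt t\,\Delta_i$. This proves the claim.

**The modified Step 2.** Run Algorithm 1 with parameter $\delta'$, but build the imputers without further sampling or clipping. For $t=2^\ell$, minimize $\Pi(W)$ subject to $W_i\in\mathcal W_i$ and

$$
\phi\Big(e_i-e_j-\sum_kW_{ik}(e_k-e_j)\Big)\le6\sqrt t\,U_i .
$$

Let $Z^{\ell+1}=\mathrm{Impute}(W,R)$ with $R=\lceil\log_2(2+\max_i\phi(e_i-e_j)^2/U_i^2)\rceil$, and stop when $W=0$.

Suppose $(j,U)$ is valid. Then $|\mathbb EY_k|\le U_k$, so $Y_i-\langle W_i,Y\rangle$ has mean at most $6U_i$ in absolute value. Its second moment is therefore at most $72tU_i^2$. By Lemma C.2, $Z^{\ell+1}$ has level $t_{\ell+1}:=145\cdot2^\ell$.

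The optimal value is always at most $K$. By the claim and (3), it is at most $1+H/t$ when $t\ge t_*$. When $t\ge H$, we have $A_t=\{i^*\}$, so $\phi(e_i-e_j)\le6\sqrt t\,U_i$ and $W=0$ is feasible. Thus $\bar\ell,R\lesssim\log(2H)$, and $Z^\ell$ has width $\lesssim2^{-\ell}(H+Kt_*)\log(2H)$.

The induction of Appendix D applies unchanged, with at most $\log_2(2/\Delta_{\min})$ phases. Put $\Gamma=\log(2H/\Delta_{\min})$. By Lemma B.3, with probability at least $1-2\delta'$, the procedure returns $i^*$ at cost

$$
\lesssim Kp\log K+\Gamma^4(H+Kt_*)\big(\log(1/\delta')+\Gamma\big).
$$

**Choosing $p$.** Run one copy for each $p=1,2,4,\dots,2^{\lceil\log_2K\rceil}$, with $\delta'=\delta/(2\log_2K+4)$. Always advance the copy that has made the fewest queries, and return the first answer. With probability at least $1-\delta$, all copies are correct and obey their cost bounds. The total cost is at most the number of copies times the sum of $K$ and the cost of any one copy.

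Consider the first $p\ge\min\{s,(HL)^{1/3}\}$. For this copy, $Kp+Kt_*L\lesssim HL+K\min\{s,(HL)^{1/3}\}$, which gives the theorem. ∎

## G Proof of Theorem 6.1

**An alternative law.** Fix $i\ne i^*$, and let $V=(X_k-X_i)_{k\ne i}$. Let $\lambda$ maximize $\mathbb E\log(1+\langle\lambda,V\rangle)$ over $\lambda\ge0$ with $|\lambda|_1\le1/2$. Call the maximum $f$. It is positive because $i$ is suboptimal.

Write $\lambda=\theta w$ with $w\in\mathcal P$ and $\theta\le1/2$. Let $g$ and $v$ be the mean and variance of $\langle w,X\rangle-X_i$. Since $\log(1+x)\le x-x^2/3$ for $|x|\le1/2$, we have $f\le\theta g-\theta^2v/3$. This gives $g\ge2f$ and $v/g^2\le3/(4f)$. Hence $\Xi_i\le5/(4f)$.

Put $x=\langle\lambda,V\rangle$, $a_k=\mathbb E[V_k/(1+x)]$ and $a=\max(0,\max_ka_k)$. First-order optimality gives

$$
\frac a2=\sum_k\lambda_ka_k=\mathbb E\frac x{1+x}\le\mathbb E\log(1+x)=f .
$$

For $b>a$, take the measure with density $1/(1+x)$ with respect to $\nu$, and add an atom of mass $b$ at the point $e_i$. Its total mass is $1-a/2+b$. Let $\nu'$ be its normalization.

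Under $\nu'$, the mean of $V_k$ has the sign of $a_k-b<0$. So $i$ is the unique best arm. For $b$ close to $a$,

$$
\mathrm{KL}(\nu,\nu')\le f+\log(1-a/2+b)\le2f+(b-a)\le3/\Xi_i .
$$

**The lower bound.** In a race, $T_i$ is a stopping time for the filtration generated by the complete vectors and the learner's randomness. Let $E$ be the event that $T_i<\infty$ and that, at time $T_i$, arm $i$ is dropped or another arm is returned. Since a dropped arm cannot be returned, $\mathbb P_\nu(E)\ge1-\delta$ and $\mathbb P_{\nu'}(E)\le\delta$.

Wald's identity and data processing, as in [6], give

$$
\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu,\nu')\ge\mathrm{kl}(1-\delta,\delta)\ge\log(1/(4\delta)).
$$

Summing over $i$ proves the lower bound.

**A race tuned to $\nu$.** Use stages $t=1,2,4,\dots$, where stage $t$ has $\lceil16t\log(8/\delta)\rceil$ rounds. Each arm starts with capital $1$.

For $i\notin A_t$, take $w$ on $A_t$ from (4) with $u=e_i$, computed under $\nu$. Its gain $g=\langle w,\mu\rangle-\mu_i$ is at least $1/t$. In each round of stage $t$, a surviving arm $i\notin A_t$ multiplies its capital by $1+\xi$, where $\xi=(\langle w,X\rangle-X_i)/(8tg)$.

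At the end of a stage, drop the arms whose capital is at least $2/\delta$. Arms in $A_t$ have not yet bet, so they are still available. Stop when one arm remains, or when time-uniform Hoeffding intervals with total error probability $\delta/2$ put one survivor above all the others.

Under any bounded law, the capital of its best arm is a nonnegative supermartingale. By Ville's inequality, that arm is dropped with probability at most $\delta/2$. The intervals shrink to zero, so the race is $\delta$-sound.

Under $\nu$, we have $|\xi|\le1/8$, $\mathbb E\xi=1/(8t)$ and $\mathbb E\xi^2\le1/(32t)$. By Lemma B.2, arm $i$ survives $r\ge1$ stages of betting with probability at most $(2/\delta)(\delta/8)^r\le4^{-r}$. It starts betting at a stage $t<2\Xi_i$, so $\mathbb ET_i\lesssim\Xi_iL$. Finally, $T_{i^*}\le\max_{i\ne i^*}T_i$. ∎

## H Proof of Theorem 6.2

Let

$$
k=\lceil\sqrt{\log K}\rceil,\qquad\gamma=K^{-1/2},\qquad d=\lceil2^k\sqrt K\rceil,\qquad n=\lfloor K^{1-2/k}/k^2\rfloor .
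$$

**Two priors.** Let $B\sim\mathrm{Bin}(k,1/2)$. Let $Q_1$ and $Q_0$ be the laws of $\theta=(1-B)\gamma$ given that $B$ is even and odd, respectively. The $k$-th finite difference annihilates polynomials of degree below $k$, so the two laws have the same moments of order below $k$. Under $Q_0$, $\theta\le0$. Under $Q_1$, $\theta\le\gamma$, with equality with probability $2^{1-k}$.

For $u\in\{0,1\}$, mixture $u$ consists of the following independent arms:

- $d$ Bernoulli arms with means $(1+\theta)/2$, the parameters $\theta$ being drawn independently from $Q_u$;
- one Bernoulli arm with mean $1/2+u\gamma$;
- $K-d-1\ge K/2$ constant arms equal to $1/2$.

**The complexity under mixture 1.** The arm with mean $1/2+\gamma$ is the unique best arm. Comparing with it shows that each other Bernoulli arm has $\Xi_i\le4K$.

Let $F$ be the event that at least $\sqrt K$ parameters equal $\gamma$. It has probability $1-o(1)$. On $F$, comparing with the average of those arms gives $\Xi_i\le3\sqrt K$ for every constant arm. Hence $H\lesssim2^kK^{3/2}$ on $F$.

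**The mixtures are close for $n$ rounds.** Code the rewards of one Bernoulli arm as signs $\sigma_1,\dots,\sigma_n$. Their density relative to the uniform law is $\prod_r(1+\theta\sigma_r)$. By Parseval's identity, the squared $L^2$ distance between the two mixed densities is

$$
\sum_{l\ge k}\binom nl(\mathbb E_{Q_1}\theta^l-\mathbb E_{Q_0}\theta^l)^2\le4\sum_{l\ge k}\frac{(nk^2\gamma^2)^l}{l!}\le\frac4{K^2}.
$$

So each of the $d$ arms contributes at most $1/K$ in total variation. The remaining Bernoulli arm has $\chi^2$ divergence $(1+4\gamma^2)^n-1=o(1)$. The first $n$ complete vectors therefore have total variation distance $o(1)$ between the two mixtures.

**Conclusion.** Fix a constant arm $i$. Let $E$ be the event that, after at most $n$ rounds, the race drops $i$ or returns another arm.

In every instance of mixture 0, all means are at most $1/2$. Letting arm $i$ equal $1$ with an arbitrarily small probability makes it the unique best arm. So soundness gives $\mathbb P_0(E)\le\delta$, and hence $\mathbb P_1(E)\le\delta+o(1)$.

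If $T_i\le n$, then either $E$ occurs or $\psi=i$. Therefore

$$
\mathbb P_1(T_i>n,\ F)\ge1-2\delta-o(1)\ge1/2 .
$$

Summing over the constant arms, some instance in $F$ has $\mathbb EN\ge Kn/4$. On that instance,

$$
\mathbb EN/H\gtrsim\sqrt K\,K^{-2/k}\,2^{-k}k^{-2}.
$$

Since $2+\log2<3$, the theorem follows for large $K$. ∎

## I Proof of Theorem 6.3

**The term $hL$.** Take independent arms of variance $\sigma^2=h/(8K)$, one with mean $1/2$ and the others with mean $0$. Then $H_s\le h$. Raising a suboptimal mean to $1$ changes the best arm and costs divergence $1/(2\sigma^2)$ per query of that arm. So $\mathbb ET_i\ge2\sigma^2\log(1/(4\delta))$, and $\mathbb EN\gtrsim hL$.

Let $D=\min\{s,(hL)^{1/3}\}$. If $D\le cL$ for a large numerical constant $c$, then $KD\lesssim hL$ and we are done. Otherwise put $d=\lfloor D/9\rfloor$ and $v=d/L$. Then $d$ is large and $1\le v\le d$.

**A random instance.** Let $\xi\sim\mathcal N(0,I_d)$ be drawn afresh in each round. The arms are:

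- one arm equal to $1/2$;
- $2d$ arms equal to $1/4\pm2\sqrt{vd}\,\xi_k$, for $k\le d$;
- $K-2d-1\ge K/2$ arms equal to $\langle b_i,\xi\rangle$, where the vectors $b_i\sim\mathcal N(0,(v/d)I_d)$ are drawn independently, once and for all.

We add independent $\mathcal N(0,1/100)$ noise to every reward.

Suppose $|b_i|_2^2\le4v$. Then $|b_i|_1\le2\sqrt{vd}$. So a convex combination of $d+1\le s$ arms from the first two groups reproduces $\langle b_i,\xi\rangle$ and has mean at least $1/4$. This gives $\Xi_i^{(s)}=1$.

Comparing all other arms with the best one, we obtain

$$
H_s\le K+136vd^2+\sum_i4|b_i|_2^2\,\mathbf 1\{|b_i|_2^2>4v\}.
$$

Here $136vd^2=136d^3/L\le h/4$. Since $\mathbb P(\chi^2_d>4d)\le e^{-0.8d}$, the Cauchy–Schwarz inequality bounds the mean of the last sum by $7Kve^{-0.4d}\le K/40$. Thus $H_s\le h$ with probability at least $19/20$.

**Change of measure.** Fix an arm $i$ in the third group, and let $n=\lfloor d/4\rfloor$. Let $\mathbb P$ be the mixture above, and let $\mathbb P'$ be the same mixture with $\mu_i=1$. Let $E$ be the event that the algorithm returns the first arm with $T_i\le n$. Then $\mathbb P'(E)\le\delta$.

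Generate the interaction from two stacks of rounds. The first is used when $i$ is queried. The second is used otherwise, and omits coordinate $i$. This does not change the law of the interaction, since each subset is chosen before its rewards are drawn. The event $E$ depends only on the learner's randomness, the second stack, and the first $n$ rounds of the first stack.

Let $\Omega\in\mathbb R^{n\times d}$ contain the vectors $\xi$ of those $n$ rounds. Condition on all the vectors $\xi$ and all rewards of other arms, whose joint law is the same under $\mathbb P$ and $\mathbb P'$. After integrating out $b_i$, the $n$ rewards of arm $i$ have law

$$
\mathcal N\big(\mu_i\mathbf 1,\ (v/d)\,\Omega\Omega^\top+I/100\big).
$$

The inverse Wishart mean is $\mathbb E(\Omega\Omega^\top)^{-1}=I/(d-n-1)$. So the divergence between the two experiments is at most

$$
\frac d{2v}\,\mathbb E\big[\mathbf 1^\top(\Omega\Omega^\top)^{-1}\mathbf 1\big]=\frac d{2v}\cdot\frac n{d-n-1}\le\frac L4 .
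$$

By data processing, $\mathbb P(E)L-\log2\le L/4$. Hence $\mathbb P(E)\le7/12$, and

$$
\mathbb P(T_i>n,\ H_s\le h)\ge1-\tfrac18-\tfrac7{12}-\tfrac1{20}>\tfrac15 .
$$

Summing over the third group, some instance with $H_s\le h$ has $\mathbb EN\ge Kd/40\gtrsim KD$. Taking the harder of this instance and the first one proves the theorem. ∎
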